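# ADMISSIBLE MINIMAX PROCEDURES FOR ESTIMATING A CONTINUOUS DISTRIBUTION FUNCTION

Claude

*Autonomous unpublished manuscript*

**1. Summary.** An estimator of a continuous distribution function that is both admissible and minimax is constructed for every sample size, for each loss function in Aggarwal's two classes and for the Kolmogorov–Smirnov loss. Estimates are nondecreasing functions with values in $[0,1]$. Each value of the estimator is found by solving finitely many finite-dimensional convex problems. For the Cramér–von Mises loss and at least three observations, every admissible minimax estimator is shown to be irregular on every interval. The existence theorem extends to transformation models with a compact convex set of actions and a strictly convex loss.

**2. Introduction.** Let $X_1,\dots,X_n$ be a sample from an unknown member $F$ of the class $\mathcal F$ of all continuous distribution functions on the line. As is usual in this problem, an *estimate* is any nondecreasing function $\hat F$ with values in $[0,1]$; its limits at $\pm\infty$ need not be 0 and 1. An *estimator* is a Borel function $d(x,t)$ of the ordered sample $x$ and a real number $t$, such that each $d(x,\cdot)$ is an estimate.

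We consider the loss functions

$$L(F,\hat F)=\int|F(t)-\hat F(t)|^r\,w(F(t))\,dF(t),\tag{1}$$

where $r\ge1$ and $w$ is positive and continuous on $(0,1)$ with $u(1-u)w(u)$ bounded, and

$$L(F,\hat F)=\sup_t|F(t)-\hat F(t)|.\tag{2}$$

Aggarwal's two classes [1] are given by $w=1$ and $w(u)=1/[u(1-u)]$. The case $r=2$, $w=1$ is the Cramér–von Mises loss.

Write $R(F,d)$ for the risk. We say that $d'$ *dominates* $d$ if $R(F,d')\le R(F,d)$ for all $F\in\mathcal F$, equality being allowed. Thus $d$ is *admissible* if every estimator that dominates it has the same risk function. The losses are convex in $\hat F$, so nothing is gained by randomizing or by using the order in which the observations were taken.

Aggarwal asked for the best estimator of $F$. He answered the question among the estimators invariant under increasing transformations, which take a value $c_j$ when exactly $j$ observations are $\le t$. Friedman, Gelman and Phadia [5] did the same for (2). The best invariant estimators were later proved minimax among all estimators by Yu and Chow [14], Yu [12], and Yu and Phadia [15]; see also [7].

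They can nevertheless be improved. Brown [2] showed this for the Cramér–von Mises loss, using the position of the data relative to a fixed point. Yu [10] showed it for the sample distribution function when $r=2$, $w(u)=1/[u(1-u)]$ and $n\ge3$. The known admissibility results concern very small samples [11], discrete distributions [2, 13], or losses with a fixed measure in place of $dF$ [3]. To my knowledge it has not been known for general $n$, under any of the losses (1) and (2), whether an admissible minimax estimator exists.

Call $d$ a *partition estimator* if, for some division of the line into finitely many intervals, $d(x,t)$ depends only on the numbers of observations in these intervals, the interval containing $t$, and the number of observations $\le t$. Invariant estimators and Brown's estimator are examples. The main result is the following.

**THEOREM 1.** *Let $n\ge1$ and let the loss be (1) or (2). Every partition estimator with bounded risk is dominated by an admissible estimator. In particular, there is an admissible minimax estimator.*

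The next theorem shows that whatever a minimax estimator achieves on a dominated family can be approached by admissible minimax estimators.

**THEOREM 2.** *Let the loss be (1) with $w$ bounded, or (2). Given any estimator $d$ and any $H\in\mathcal F$, there are admissible estimators $d_m^*$ such that*

$$\sup_F R(F,d_m^*)\le\sup_F R(F,d),\qquad \limsup_{m\to\infty}\,[R(F,d_m^*)-R(F,d)]\le0\quad\text{for all }F\ll H.$$

*The second relation is uniform on each set $\{F:dF/dH\le\text{const}\}$.*

Two further results show that Theorem 1 cannot be obtained from a piecewise regular formula, or from a complete class theorem.

**THEOREM 3.** *For the Cramér–von Mises loss and $n\ge3$, let $d$ be admissible and minimax, and let $I$ be any open interval. Let $W_j(I)$ be the set of $(x,t)$ consisting of $n+1$ distinct points of $I$, with exactly $j$ observations below $t$. Then for some $j$ the oscillation of $d$ on $W_j(I)$ exceeds $1/[12(n+2)]$.*

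**THEOREM 4.** *For the Cramér–von Mises loss and $n\ge2$, there is an estimator that no admissible estimator dominates.*

To prove Theorem 1 we insert cut points one at a time, and after each insertion improve the estimator as far as the partition permits. A new cut turns out to alter $d(x,t)$ only if it separates two of $x_1,\dots,x_n,t$ that were not separated before. The process therefore stabilizes at every $(x,t)$ (Section 4). Ramsey's theorem then shows that an improvement on the limit would give an improvement at some finite stage (Section 5). Theorems 3 and 4 are proved in Section 6, and other invariant problems are treated in Section 7.

**3. The loss functions (1) and (2) for step-functions.** Let $F^{-1}$ be the quantile function. Both losses have the form

$$L(F,\hat F)=\Phi(\hat F\circ F^{-1}),\tag{3}$$

where, for nondecreasing $b:(0,1)\to[0,1]$,

$$\Phi(b)=\int_0^1|u-b(u)|^rw(u)\,du\qquad\text{or}\qquad\Phi(b)=\sup_{0<u<1}|u-b(u)|.$$

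For (2) this follows from $F(F^{-1}(u))=u$ and monotonicity, since $F^{-1}(u)<t$ when $u<F(t)$, and $F^{-1}(u)>t$ when $u>F(t)$.

The functional $\Phi$ is convex. It is also lower semicontinuous for the $L^1$ distance, by Fatou's lemma in case (1). In case (1) with $w$ bounded, and in case (2), we have more:

$$|\Phi(b)-\Phi(b')|\le C\,\|b-b'\|_1^{1/2}.\tag{4}$$

This is clear for (1). For (2), suppose that $b(u)-u=\Phi(b')+\eta$ with $\eta>0$. Then $u+\eta\le1$ and $b(v)-b'(v)\ge\eta-(v-u)$ on $[u,u+\eta)$, so $\|b-b'\|_1\ge\eta^2/2$. A deviation of the opposite sign is treated in the same way.

Let $C_N$ be the set of $c=(c_0,\dots,c_N)$ with $0\le c_0\le\dots\le c_N\le1$. For $0=v_0\le v_1\le\dots\le v_N\le v_{N+1}=1$, let $s_{v,c}$ be the function equal to $c_l$ on $[v_l,v_{l+1})$. The invariant estimator with constants $c$, for sample size $N$, has the constant risk

$$R_N(c)=E\,\Phi(s_{V,c}),\tag{5}$$

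where $V$ is an ordered uniform sample of size $N$. The function $R_N$ is convex and lower semicontinuous. Its minimum is finite, because the sample distribution function $F_N$ of a uniform sample satisfies $E|F_N(u)-u|^r\le2u(1-u)$.

The following lemma takes the place of strict convexity.

**LEMMA 3.1.** *Let $c\ne c'$ belong to $C_N$, and suppose that*

$$R_N\big(\tfrac12(c+c')\big)=\tfrac12R_N(c)+\tfrac12R_N(c')<\infty.\tag{6}$$

*Then the loss is (2), and $\Phi(s_{v,c'})-\Phi(s_{v,c})$ is a nonzero constant independent of $v$.*

PROOF. For the loss (1),

$$R_N(c)=\sum_{l=0}^N\binom Nl\int_0^1|u-c_l|^r\,w(u)\,u^l(1-u)^{N-l}\,du.$$

If $c_l\ne c_l'$, the midpoint inequality for the $l$th integrand is strict when $u$ lies between them. Hence (6) is impossible.

For the loss (2),

$$\Phi(s_{v,c})=\max_{0\le l\le N}\max(v_{l+1}-c_l,\;c_l-v_l).\tag{7}$$

By (6), this convex function is affine on the segment $[c,c']$ for almost every $v$, and hence by continuity for every $v$. A term of (7) that attains the maximum at the midpoint then attains it along the whole segment. So $\Phi(s_{v,c'})-\Phi(s_{v,c})$ is always one of the finitely many numbers $\pm(c_l'-c_l)$. Being continuous in $v$, it equals a constant $\kappa$.

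Take $v_l=0$ and $v_{l+1}=1$. Then (7) becomes $\max(c_l,1-c_l)$. Since this is affine on the segment, $|\kappa|=|c_l'-c_l|$. This holds for every $l$, so $\kappa\ne0$. ∎

In particular, $R_n$ has a unique minimizer, which gives the best invariant estimator. We denote its risk by $R^*$.

**4. The loss functions (1) and (2): construction of the procedure.** Let cut points $q_1<\dots<q_{k-1}$ divide the line into cells $I_1,\dots,I_k$, each cut point belonging to the cell on its right. Put $N=n+k-1$. Let $\nu(x)$ be the vector of cell counts of the sample, and let $l(x,t)$ be the total number of observations and cut points that are $\le t$.

We call $(\nu,l)$ the *type* of $(x,t)$. It specifies exactly the counts, the cell of $t$, and the number of observations $\le t$. A *table* $\delta$ consists of a row $\delta_\nu\in C_N$ for each $\nu$. It defines the partition estimator

$$d_\delta(x,t)=\delta_{\nu(x),\,l(x,t)}.$$

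The tables form a compact convex set in a Euclidean space.

Write $X_i=F^{-1}(U_i)$ with the $U_i$ independent and uniform, and put $p_i=F(I_i)$. Let $V$ be the ordered list of $U_1,\dots,U_n$ together with the $k-1$ partial sums $p_1+\dots+p_i$, $i<k$. The way these two sets interlace determines $\nu$. With probability one, $d_\delta(X,F^{-1}(\cdot))=s_{V,\delta_\nu}$ almost everywhere. The risk therefore depends on $F$ only through $p$:

$$R(F,d_\delta)=\rho(p,\delta)=E\,\Phi(s_{V,\delta_\nu}).\tag{8}$$

Every probability vector $p$ occurs, and $\rho(p,\cdot)$ is convex and lower semicontinuous.

If $p$ is given the uniform distribution $dp$ on the simplex, then $V$ becomes an ordered uniform sample of size $N$. It is independent of $\nu$, which takes its $\binom Nn$ values with equal probabilities. Thus

$$J(\delta):=\sum_\nu R_N(\delta_\nu)=\binom Nn\int\rho(p,\delta)\,dp.\tag{9}$$

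Write $\delta'\preceq\delta$ if $\rho(p,\delta')\le\rho(p,\delta)$ for all $p$. Call $\delta$ *rigid* if $\delta'\preceq\delta$ implies $\delta'=\delta$.

**LEMMA 4.1.** *Let $\gamma$ be a table with bounded risk. Then $J$ has a unique minimizer $\Pi\gamma$ on the set $\{\delta:\delta\preceq\gamma\}$, and $\Pi\gamma$ is rigid.*

PROOF. The set is compact and convex, and $J$ is finite and lower semicontinuous on it, so a minimizer exists. Suppose that $\delta$ and $\delta'$ are minimizers with $\delta_\nu\ne\delta_\nu'$. Their midpoint is also a minimizer, so these two rows satisfy (6). By Lemma 3.1 one of them, say $\delta'_\nu$, has strictly smaller loss for every $v$. Substituting it for the row $\delta_\nu$ of $\delta$ keeps the table in the set and decreases $J$. This contradiction proves uniqueness.

If $\delta'\preceq\Pi\gamma$, then $\delta'\preceq\gamma$, and $J(\delta')\le J(\Pi\gamma)$ by (9). Hence $\delta'=\Pi\gamma$. ∎

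**LEMMA 4.2.** *Let $\delta$ be rigid, and let a new cut point split one cell into $I'$ and $I''$. Let $\delta^+$ be a table for the new partition such that $d_{\delta^+}$ dominates $d_\delta$. Then $d_{\delta^+}(x,t)=d_\delta(x,t)$ unless each of $I'$ and $I''$ contains one of the points $x_1,\dots,x_n,t$.*

PROOF. Consider the new types in which none of the $n+1$ points lies in $I''$. They correspond one to one with all the old types, $I'$ playing the part of the old cell. The entries of $\delta^+$ at these types form a table $\delta'$ for the old partition, since each of its rows is a row of $\delta^+$ with one entry deleted.

Given an old probability vector $p$, choose $F$ with these cell probabilities and with $F(I'')=0$. Then

$$\rho(p,\delta')=R(F,d_{\delta^+})\le R(F,d_\delta)=\rho(p,\delta).$$

Rigidity gives $\delta'=\delta$. Now interchange $I'$ and $I''$. ∎

We can now define the procedure. Start with any table $\gamma$ of bounded risk. Add new cut points one at a time, in such a way that the set of all cut points is dense in the line. Put

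$$\delta^{(0)}=\Pi\gamma,\qquad\delta^{(m+1)}=\Pi\tilde\delta^{(m)},\tag{10}$$

where $\tilde\delta^{(m)}$ is the table that represents the estimator $d_m=d_{\delta^{(m)}}$ on the next partition. We shall use only two properties of this sequence: each $\delta^{(m)}$ is rigid, and each estimator dominates its predecessor.

For any $(x,t)$ there is a stage $m$ at which no cell contains two different values among $x_1,\dots,x_n,t$. By Lemma 4.2, the value $d_m(x,t)$ never changes after that stage. Therefore

$$d^*(x,t)=\lim_{m\to\infty}d_m(x,t)\tag{11}$$

exists everywhere and is reached in finitely many steps. It is Borel and nondecreasing in $t$, so it is an estimator. By lower semicontinuity and Fatou's lemma,

$$R(F,d^*)\le\lim_mR(F,d_m)=\inf_mR(F,d_m)\le R(F,d_\gamma)\qquad(F\in\mathcal F).\tag{12}$$

Once the observations have been separated, $d^*(x,\cdot)$ is constant on every cell that contains none of them. Each estimate is thus a step-function whose jumps can accumulate only at the observations. The procedure depends on the loss and on the sequence of cut points chosen.

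**5. The loss functions (1) and (2): admissibility and minimaxity.** We must now compare an arbitrary estimator with tables. We use the product form of Ramsey's theorem [6, Chapter 5].

*Given integers $k,K\ge1$ and $m_1,\dots,m_k\ge0$, and a finite set of colors, there is an $M$ with the following property. Let $Y_1,\dots,Y_k$ be sets of size $M$, and color every list $(A_1,\dots,A_k)$ with $A_i\subset Y_i$ and $|A_i|=m_i$. Then there are sets $S_i\subset Y_i$ of size $K$ such that all the lists with $A_i\subset S_i$ have the same color.*

Fix an estimator $d$ and a partition $I_1,\dots,I_k$. Let

$$\bar R(p)=\sup\{R(F,d):F(I_i)=p_i\text{ for all }i\},\qquad D=\{\delta:\rho(p,\delta)\le\bar R(p)\text{ for all }p\}.\tag{13}$$

The set $D$ is compact and convex.

Call a type *separated* if its $n+1$ points lie in $n+1$ different cells. Let $\pi\delta$ be the list of the entries of $\delta$ at the separated types. For $y\in I_1\times\dots\times I_k$ and a separated type $\tau$, exactly one $(x,t)$ of type $\tau$ can be formed from the coordinates of $y$. Put $f_\tau(y)=d(x,t)$, and let $f(y)$ be the list of these numbers.

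**LEMMA 5.1.** *The set $D$ is nonempty. If $H\in\mathcal F$ is strictly increasing, then $f(y)\in\pi D$ for $H^k$-almost every $y\in I_1\times\dots\times I_k$.*

For $k=1$ this is essentially the approximation theorem of Yu and Chow [14]. Ramsey's theorem has been used to reduce procedures to order-invariant ones in other settings, for instance in [9]. The additional point here is that the table can be made to reproduce the values of $d$ at almost any prescribed $y$.

PROOF. Transform the line by $H$, so that it becomes $(0,1)$ and $H$ becomes Lebesgue measure. Let $B$ be any closed set of lists such that $\Omega=f^{-1}(B)$ has positive measure. We shall find $\delta\in D$ with $\pi\delta\in B$. This proves the lemma, because the complement of $\pi D$ is a countable union of closed sets. If there are no separated types, $\Omega$ is the whole product and the conclusion is just that $D$ is nonempty.

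Fix $K\ge2n+1$, and let $M$ be large. Draw $M$ independent uniform points from each cell. Let $\alpha>0$ be the relative measure of $\Omega$ in $I_1\times\dots\times I_k$. The probability that all $M^k$ ways of selecting one drawn point from each cell give a point of $\Omega$ is at least $\alpha^{M^k}$. Indeed, by Jensen's inequality, requiring an event of probability $\beta$ to hold for $M$ independent copies of one coordinate leaves probability at least $\beta^M$. We do this for each of the $k$ coordinates in turn. (This is the counting argument of Erdős [4].)

With probability one, the drawn points are distinct and interior to their cells, and every $(x,t)$ formed from $n+1$ distinct drawn points is a Lebesgue point of $d$. Fix an outcome with all of these properties.

Color each such $(x,t)$ by $\lfloor Kd(x,t)\rfloor$. Within a given type, $(x,t)$ is determined by the subsets that it takes from the cells, and these subsets have fixed sizes. If $M$ is large enough, one application of Ramsey's theorem for each type leaves sets $S_i\subset I_i$ of size $K$ on which the color depends only on the type.

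Let $\delta^K_\tau$ be the color of the type $\tau$, divided by $K$. Each row of $\delta^K$ is nondecreasing. To see this for the row $\nu$, place the observations at positions $2,4,\dots,2\nu_i$ of each $S_i$. Every value of $l$ is then realized by an unused point $t$, and $d(x,\cdot)$ is nondecreasing. Hence $\delta^K$ is a table.

Since $S_1\times\dots\times S_k\subset\Omega$, the list $\pi\delta^K$ is within $1/K$ of a member of $B$ in every coordinate. Pass to a subsequence along which $\delta^K\to\delta$. Then $\pi\delta\in B$.

It remains to show that $\delta\in D$. Center at the points of $\bigcup S_i$ disjoint intervals of a common length, each lying inside its cell. By the Lebesgue point property, we may take them so short that, on each cube formed from $n+1$ different intervals, the mean absolute difference between $d$ and its value at the center is less than $1/K$.

Given $p$, let $F_K$ spread mass $p_i/K$ uniformly over each of the $K$ intervals in $I_i$. Draw the sample $X$ and a further point $T$ independently from $F_K$. The probability that two of these points fall in the same interval is at most $\binom{n+1}2/K$. Therefore

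$$E\,|d(X,T)-d_{\delta^K}(X,T)|\le\frac1K\left[2+\binom{n+1}2\right].\tag{14}$$

Represent the samples as $X_i=F_K^{-1}(U_i)$, with the same $U_i$ for every $K$. Then $V$ and $\nu$ in (8) do not depend on $K$, and (14) gives

$$E\,\big\|d(X,F_K^{-1}(\cdot))-s_{V,\delta_\nu}\big\|_1\to0.$$

Along a further subsequence the norm tends to zero almost surely. Lower semicontinuity of $\Phi$ and Fatou's lemma now give, along that subsequence,

$$\rho(p,\delta)\le\liminf R(F_K,d)\le\bar R(p).$$

The table $\delta$ was chosen before $p$, so $\delta\in D$. ∎

We note for later use that each entry of the table just constructed is a limit of values of $d$ at configurations of distinct points of the corresponding type.

PROOF OF THEOREM 1. By (12), the estimator $d^*$ dominates $d_\gamma$ and every $d_m$. Suppose that $d$ dominates $d^*$. Given $F\in\mathcal F$, let $H$ be the average of $F$ and a normal distribution function.

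Apply Lemma 5.1 to $d$ and the partition at stage $m$. Since $d$ dominates $d_m$, we have $\bar R(p)\le\rho(p,\delta^{(m)})$ for all $p$. Rigidity forces $D=\{\delta^{(m)}\}$. The lemma and Fubini's theorem therefore give

$$d(x,t)=d_m(x,t)=d^*(x,t)$$

for $H^{n+1}$-almost every $(x,t)$ whose points lie in different cells at stage $m$.

Every configuration of distinct points has this property for some $m$. Hence $d=d^*$ almost everywhere for $H^{n+1}$, and so also for $F^{n+1}$. By (3), $R(F,d)=R(F,d^*)$. Since $F$ was arbitrary, $d^*$ is admissible.

Lemma 5.1 with $k=1$ shows that every estimator has maximum risk at least $R^*$. If $\gamma$ is the best invariant table, then $R(F,d^*)\le R^*$ for all $F$, so $d^*$ is also minimax. ∎

For the loss (1), the same proof works when all Borel functions with values in $[0,1]$ are allowed as estimates. One only replaces $C_N$ by the cube $[0,1]^{N+1}$.

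PROOF OF THEOREM 2. Averaging with a normal distribution, we may assume that $H$ is strictly increasing. Take nested finite partitions whose cut points become dense.

For the $m$th partition, the compact convex set $\pi D$ contains $f(y)$ for almost every $y$, so it contains the mean of $f$. There is thus a table in $D$ whose estimator $e_m$ equals, on each product of $n+1$ different cells, the $H^{n+1}$-average of $d$ over that product. By (13),

$$\sup_FR(F,e_m)\le\sup_FR(F,d).$$

The remaining products of cells have total measure tending to zero. By the martingale convergence theorem, $e_m\to d$ in $L^1(H^{n+1})$. Since the functions are bounded, they also converge in $L^1(F^{n+1})$ for $F\ll H$, uniformly under a bound on $dF/dH$. By (4) and Jensen's inequality,

$$|R(F,e_m)-R(F,d)|\le C\left(\int|e_m-d|\,dF^{n+1}\right)^{1/2}.$$

Now use Theorem 1 to choose an admissible $d_m^*$ that dominates $e_m$. ∎

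**6. The loss function $L(F,\hat F)=\int[F(t)-\hat F(t)]^2\,dF(t)$.** For this loss, formula (22) of [1] gives

$$R_N(c)=\frac1{6(N+2)}+\frac1{N+1}\sum_{l=0}^N\Big(c_l-\frac{l+1}{N+2}\Big)^2.\tag{15}$$

Each step of (10) is therefore a Euclidean projection. Take the table in which every row consists of Aggarwal's constants for sample size $n+k-1$, and project it on the convex set of tables that dominate the current estimator.

*Special case for $n=1$.* The best invariant constants are $1/3$ and $2/3$. Any table that dominates them must retain them when $x$ and $t$ lie in the same cell, as we see by putting all the mass in that cell. With one cut point $q$, the nearest such table to the target $(1/4,1/2,3/4)$ gives

$$d_1(x,t)=\tfrac14\ \text{ if } t<q\le x,\qquad d_1(x,t)=\tfrac34\ \text{ if } x<q\le t.$$

Its risk is $1/18-F(q)[1-F(q)]/72$, so it is the required projection. This is Brown's estimator.

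No later step changes it. Take a dominating table on a finer partition. For two cells on opposite sides of $q$, put mass $1/2$ on each. The conditional means of $F$ on these cells are $1/4$ and $3/4$, which forces the corresponding entries. For two cells to the right of $q$, put masses $\epsilon$ and $2/3-\epsilon$ on them, in that order, and mass $1/3$ on a cell to the left of $q$. The conditional means tend to $1/3$ and $2/3$ as $\epsilon\to0$, which forces these entries as well. The remaining case is symmetric.

For $n\ge3$, Theorem 3 shows that the construction can never stop in this way. In both of the following proofs we use the identity

$$R(F,d+h)-R(F,d)=E\big[h^2+2h\,(d-F(T))\big].\tag{16}$$

Here $T$ is a further independent observation from $F$, and $d$ and $h$ are evaluated at $(X,T)$.

PROOF OF THEOREM 3. We make a local modification in the spirit of [2] and [10]. Put $\epsilon=1/[12(n+2)]$ and $\eta=1/[20(n+2)]$. Suppose that $d$ is minimax and has oscillation at most $\epsilon$ on every $W_j(I)$.

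Apply the proof of Lemma 5.1 with $I$ in place of the line and with $k=1$. It gives $c\in C_n$ with $R_n(c)\le R^*$, each $c_j$ being a limit of values of $d$ on $W_j(I)$. By (15), $c_j=(j+1)/(n+2)$. Hence

$$\Big|d-\frac{j+1}{n+2}\Big|\le\epsilon\quad\text{on }W_j(I).\tag{17}$$

Choose adjacent subintervals $I'$ and $I''$ of $I$, with $I'$ on the left. Let $\mathcal E$ be the event that $x_1,\dots,x_n,t$ are distinct, that two of them lie in $I'$, and that the other $n-1$ lie in $I''$. On $\mathcal E$, order these points as $z_1<\dots<z_{n+1}$, and put $g(x,t)=g_i$ when $t=z_i$, where

$$(g_1,\dots,g_{n+1})=(1,-2,2,-1,0,\dots,0).$$

Put $g=0$ off $\mathcal E$.

For a fixed sample, $g$ is nondecreasing in $t$ on each of the open intervals determined by the observations. At an observation it falls by at most 3. For the samples affected, (17) shows that $d$ rises at each observation by at least $1/(n+2)-2\epsilon>3\eta$. Also $\epsilon+2\eta<1/(n+2)$, so $d+\eta g$ has values in $[0,1]$. Thus $d+\eta g$ is an estimator, provided that for these samples we define it at $t=x_i$ by its right limit.

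Let $u$ be the $F$-mass to the left of $I'$, and let $a=F(I')$ and $b=F(I'')$. Given $\mathcal E$, the means of $F(z_1),\dots,F(z_4)$ are

$$u+\frac a3,\qquad u+\frac{2a}3,\qquad u+a+\frac bn,\qquad u+a+\frac{2b}n.$$

Consequently $\sum g_i\,E[F(z_i)\mid\mathcal E]=0$. Moreover,

$$\sum ig_i=-1,\qquad\sum|g_i|=6,\qquad\sum g_i^2=10.$$

Given the ordered points, $T$ is equally likely to be any of them. So (16) and (17) yield

$$R(F,d+\eta g)-R(F,d)\le\frac{P_F(\mathcal E)}{n+1}\left[10\eta^2+2\eta\Big(6\epsilon-\frac1{n+2}\Big)\right]=-\frac{P_F(\mathcal E)}{40(n+1)(n+2)^2}.\tag{18}$$

This is negative whenever $a,b>0$, so $d$ is inadmissible. ∎

The same calculation gives, for this loss and $n\ge3$, an admissible minimax estimator that is *strictly better than the best invariant estimator at every $F$*. Start (10) from the best invariant table. Each $d_m$ then retains the values $(j+1)/(n+2)$ when all the points lie in one cell. Before applying $\Pi$, add $\eta g$, taking for $I'$ and $I''$ the two parts of the cell being split. The two properties required of the sequence still hold. Every continuous $F$ gives positive mass to both parts at some stage, so (18) and (12) give $R(F,d^*)<R^*$.

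PROOF OF THEOREM 4. Transform the line to $(-1,1)$, and put $Y=(0,1)$. Let $\omega(z)$ be the upper limiting frequency of ones in the binary expansion of $|z|$. For $0<\theta<1$, let $F_\theta$ be the distribution function of a number in $Y$ whose binary digits are independent with mean $\theta$. It is continuous, strictly increasing on $Y$, and concentrated on $\{\omega=\theta\}$.

We use two standard facts [8, Section 14]. Some Borel set $\Gamma\subset(0,1)^2$ has a first projection $A$ that is not Borel. A set that is analytic and has an analytic complement is Borel. Thus $(0,1)\setminus A$ is not analytic.

Put $Y_\sigma=\{y\in Y:(\sigma,\omega(y))\in\Gamma\}$, and define a Borel estimator $d$ as follows.

- If $x_1>0$, let $d(x,\cdot)=F_{1/2}$.
- If $x_1\le0<x_2$ and some observation lies in $Y_{\omega(x_1)}$, let $d(x,\cdot)=F_{\omega(x_i)}$, where $x_i$ is the first such observation.
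- Otherwise let $d(x,\cdot)=1/2$.

Let $d'=d+h$ dominate $d$. We show in four steps that $d'$ is inadmissible. Below, $G$ and $H$ denote continuous distributions on $(-1,0]$ and on $Y$ respectively.

(i) For $F=(1-\epsilon)F_{1/2}+\epsilon H$, (16) gives $E h^2\le2\epsilon\,E|h|$. Both expectations are combinations of the terms $\epsilon^j(1-\epsilon)^{n+1-j}$ with nonnegative coefficients, and the coefficients vanish for the same $j$. Comparing the lowest order terms as $\epsilon\to0$ shows that they all vanish. Hence $h=0$ almost everywhere for $H^{n+1}$.

(ii) Apply (16) to $F=\epsilon G+(1-\epsilon)H$, divide by $\epsilon$, and let $\epsilon\to0$. The term with all points in $Y$ vanishes by (i). The term in which only $T$ comes from $G$ has a nonnegative limit, since $d=0$ there. Therefore

$$\int\big[h^2+2h\,(d-H(t))\big]\,dG\,dH^n\le0,\tag{19}$$

where $x_1$ comes from $G$, and the other observations and $t$ come from $H$.

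(iii) Let $(\sigma,\theta)\in\Gamma$, $G\{\omega=\sigma\}=1$ and $H(Y_\sigma)=0$. We claim that, for $j=0,\dots,n-1$, the function $h(x,\cdot)$ vanishes on $Y$ for almost every sample drawn from $G\times H^j\times F_\theta^{n-1-j}$.

Assume this for all smaller $j$, and let $\mu\ll F_\theta$ be a distribution function. Use (19) with $(1-\epsilon)\mu+\epsilon H$ in place of $H$. The terms with fewer than $j$ observations from $H$ vanish. Dividing by $\epsilon^j$ and letting $\epsilon\to0$, we get

$$\int\big[h^2+2h\,(d-\mu(t))\big]\,dG\,dH^j\,d\mu^{n-1-j}\,d\mu(t)\le0.$$

If $j<n-1$, then $d=F_\theta$ on these samples. Taking $\mu=F_\theta$ gives $h=0$ almost everywhere. Since $d'(x,\cdot)$ is monotone, and $F_\theta$ is continuous and strictly increasing on $Y$, the claim follows.

If $j=n-1$, then $d=1/2$. Take for $\mu$ the distribution $F_\theta$ conditioned on $(q,q+\eta)$, and let $\eta\to0$. Since $\int(\frac12-\mu)\,d\mu=0$, bounded convergence gives $\int h(x,q+)^2\,dG\,dH^{n-1}=0$. This holds for every rational $q\in Y$, and monotonicity again proves the claim.

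(iv) Let $Z$ be the set of $\sigma\in(0,1)$ for which there exist $G$ and $H$ with

$$G\{\omega=\sigma\}=1,\qquad H(Y_\sigma)=0,\qquad\int h^2\,dG\,dH^n>0.$$

These conditions, including continuity of $G$ and $H$, are Borel in $(\sigma,G,H)$ [8, Section 17]. Hence $Z$ is analytic. By (iii) it is disjoint from $A$. It cannot equal $(0,1)\setminus A$, so some $\sigma\in(0,1)$ belongs to neither $A$ nor $Z$.

For this $\sigma$ the set $Y_\sigma$ is empty. Thus, under every $F$, we have $d'=1/2$ almost surely on the event

$$\mathcal E=\{x_1\le0<x_2,\ \omega(x_1)=\sigma,\ t\ge x_n\}.$$

Replace $d'$ by $\max(d',2/3)$ on $\mathcal E$. This preserves monotonicity in $t$. Given $\mathcal E$, the point $T$ is the largest of $n$ independent draws from $F$ conditioned on $Y$. Hence $E[F(T)\mid\mathcal E]\ge n/(n+1)\ge2/3$. By (16), the risk decreases by at least $P_F(\mathcal E)/36$, which is positive for some $F$. ∎

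**7. Strictly convex loss functions in other invariant problems.** Let $\{P_\theta:\theta\in\Theta\}$ be any family of absolutely continuous distributions on $(0,1)^n$. Suppose that we observe $X_i=F^{-1}(U_i)$, $i=1,\dots,n$, where $U$ has the distribution $P_\theta$, and both $\theta$ and $F\in\mathcal F$ are unknown. Let the actions form a compact convex subset $\mathcal A$ of a Euclidean space. Let the loss $\ell(\theta,a)$ be finite, continuous and strictly convex in $a$. A *rank estimator* is a function of the rank vector of $X$.

**THEOREM 5.** *In this model, every rank estimator is dominated by an admissible Borel estimator, and an admissible minimax Borel estimator exists.*

PROOF. The proof of Theorem 1 applies with the following changes. The point $t$ is omitted, and the type of $x$ is its rank vector together with its cell counts. A table assigns a point of $\mathcal A$ to each type. We identify tables that differ only at rank vectors of probability zero under every $\theta$, and use one fixed action there. The risk of a table is a function $\rho(\theta,p,\delta)$, and inequalities between risks are required for all $(\theta,p)$.

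Choose a finite set $\Theta_0$ such that each remaining rank vector has positive probability under some $\theta\in\Theta_0$. Replace (9) by

$$J(\delta)=\sum_{\theta\in\Theta_0}\int\rho(\theta,p,\delta)\,dp.$$

For any $U$ with distinct coordinates, each count vector arises from a set of $p$ of positive measure. Every remaining type thus has positive weight in $J$, so $J$ is strictly convex. This gives Lemma 4.1. Lemma 4.2 and (10)–(12) follow as before.

In Lemma 5.1, take the supremum in (13) for each $\theta$ separately. Color $x$ by the part containing $d(x)$ in a finite partition of $\mathcal A$ into sets of diameter less than $1/K$. Let $\delta^K_\tau$ be a point of the part selected for $\tau$. The argument for (14) shows that

$$d(F_K^{-1}(U))-d_\delta(F_K^{-1}(U))\to0$$

in Lebesgue measure on the cube, and hence in probability under every $P_\theta$. Bounded convergence gives $\delta\in D$.

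The distribution of $X$ is absolutely continuous with respect to $F^n$, so the proof of admissibility is unchanged. Finally, the case $k=1$ shows that the maximum risk of any estimator is at least that of some rank estimator. Maximum risk is lower semicontinuous on the compact set of rank estimators, so one of them is minimax. An admissible estimator that dominates it is also minimax. ∎

For example, take two independent samples from arbitrary continuous distributions $G_1$ and $G_2$. With $F=(G_1+G_2)/2$ and $\theta=(G_1\circ F^{-1},\,G_2\circ F^{-1})$, this is a model of the above form. Hence, for any two sample sizes, there is an admissible minimax estimator of $\int G_1\,dG_2$ under squared error.

## REFERENCES

[1] O. P. Aggarwal, "Some minimax invariant procedures for estimating a cumulative distribution function," *Ann. Math. Stat.*, Vol. 26 (1955), pp. 450–463.

[2] L. D. Brown, "Admissibility in discrete and continuous invariant nonparametric estimation problems and in their multinomial analogs," *Ann. Statist.*, Vol. 16 (1988), pp. 1567–1593.

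[3] M. P. Cohen and L. Kuo, "The admissibility of the empirical distribution function," *Ann. Statist.*, Vol. 13 (1985), pp. 262–271.

[4] P. Erdős, "On extremal problems of graphs and generalized graphs," *Israel J. Math.*, Vol. 2 (1964), pp. 183–190.

[5] Y. Friedman, A. Gelman and E. Phadia, "Best invariant estimation of a distribution function under the Kolmogorov–Smirnov loss function," *Ann. Statist.*, Vol. 16 (1988), pp. 1254–1261.

[6] R. L. Graham, B. L. Rothschild and J. H. Spencer, *Ramsey Theory*, 2nd ed., Wiley, New York, 1990.

[7] M. Jafari Jozani, A. Leblanc and É. Marchand, "On continuous distribution functions, minimax and best invariant estimators, and integrated balanced loss functions," arXiv:1308.1815.

[8] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, 1995.

[9] S. Moran, M. Snir and U. Manber, "Applications of Ramsey's theorem to decision tree complexity," *J. Assoc. Comput. Mach.*, Vol. 32 (1985), pp. 938–949.

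[10] Q. Yu, "Inadmissibility of the empirical distribution function in continuous invariant problems," *Ann. Statist.*, Vol. 17 (1989), pp. 1347–1359.

[11] Q. Yu, "Admissibility of the empirical distribution function in the invariant problem," *Statist. Decisions*, Vol. 7 (1989), pp. 383–398.

[12] Q. Yu, "Minimax invariant estimator of a continuous distribution function," *Ann. Inst. Statist. Math.*, Vol. 44 (1992), pp. 729–735.

[13] Q. Yu, "Admissibility of the best invariant estimator of a discrete distribution function," *Statist. Sinica*, Vol. 8 (1998), pp. 377–392.

[14] Q. Yu and M. S. Chow, "Minimaxity of the empirical distribution function in invariant estimation," *Ann. Statist.*, Vol. 19 (1991), pp. 935–951.

[15] Q. Yu and E. Phadia, "Minimaxity of the best invariant estimator of a distribution function under the Kolmogorov–Smirnov loss," *Ann. Statist.*, Vol. 20 (1992), pp. 2192–2195.
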